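# On the Limits of Innovation Code-Books in Competitive Prediction of Binary and Conditionally Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix a predictor $F$, take a rate-$R$ code-book for its errors, and add each code-word back to $F$. This produces a set of $e^{nR}$ predictors. Let $U(R)$ be the asymptotic loss of the best member of such a set, optimized over $F$ and the code-book, and let $D(R)$ be the optimum over all predictor sets of that size. Weissman and Merhav asked whether $U=D$. We answer this for stationary ergodic sources that are either binary (Hamming loss) or conditionally Gaussian with finite variance and finite differential entropy rate (squared error). Rates are positive and, in the binary case, below the entropy rate. We show that $U=D$ at all such rates if and only if the conditional Bayes risk of the next symbol is measurable with respect to the remote past. If the remote past is trivial, then $U(R)=D(R)$ at a given rate only when $U(R)$ meets the Shannon lower bound. For binary sources we also determine the supremum of $U(R)$ given the distribution of the conditional risk, a distribution which fixes $D$. The supremum is the time-sharing curve between lossless coding and coding the errors as though they were memoryless. In particular, $U/D$ is unbounded over sources and rates.

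*Index Terms:* Competitive prediction, feed-forward, innovation process, rate-distortion theory, remote past, Shannon lower bound.

## 1 Introduction

Prediction with expert advice usually starts from a given class of experts. Weissman and Merhav [14] asked how the class should be chosen. They defined the *competitive predictability* of a source at rate $R$ as the least expected loss that the best of $e^{nR}$ predictors can attain. They bounded it from below by the Shannon lower bound (SLB), and from above by the distortion-rate function of the innovation process of any predictor $F$. The upper bound comes from predictor sets *induced* by a code-book, whose members differ from $F$ by sequences that do not depend on the data. When some innovation process meets the SLB, the bounds coincide [14, Corollary 2].

Section 7 of [14] asks whether the lower bound is always tight and, if it is not, whether induced sets are optimal. The journal version [15] showed that induced sets are optimal whenever the innovations are i.i.d., whether or not the SLB is met. This settles the first question and gives evidence for a positive answer to the second.

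The problem has since been studied as source coding with feed-forward. Venkataramanan and Pradhan [12] characterized the optimum through directed information, Naiss and Permuter [10] gave computable approximations for stationary ergodic sources, and Markov examples are evaluated in [10, 13]. Explicit schemes appear in [8, 11]. These works allow arbitrary predictor sets. To separate the optimum from the upper bound of [14], one must bound from below the ordinary distortion-rate function of the innovations of *every* predictor, including nonlinear, time-varying ones with unbounded memory. We know of no earlier separation. Kim and Berger [7] showed that coding Gaussian innovations is suboptimal in ordinary source coding, but there the decoder lacks the true past. In the present problem it is optimal for Gaussian processes [14].

We obtain two results for stationary ergodic sources. The first concerns binary sources under Hamming loss, and conditionally Gaussian sources (with finite variance and finite differential entropy rate) under squared error. Induced sets are optimal at all nontrivial rates exactly when the remote past determines the difficulty of predicting the next symbol. For sources with trivial remote past, the sufficient condition that the two bounds of [14] coincide is also necessary, one rate at a time. Induced sets already fail for two-state Markov chains.

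The second result measures the failure for binary sources. For every distribution of the conditional risk with positive mean entropy, we find the exact worst-case performance of induced sets. It can be as poor as time sharing between a single predictor and a lossless description.

Section 2 fixes notation. Sections 3 and 4 present the two results and the ideas behind them, and Sections 5 and 6 prove them. Section 7 lists some open questions.

## 2 Notation, Conventions, and Preliminaries

Logarithms are natural, $h$ is the binary entropy function on $[0,1/2]$, and $[a]_+=\max(a,0)$. The source $\mathbf X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic. Let $\mathcal F_t$ be the completed $\sigma$-field generated by $(X_s)_{s\le t}$. The *remote past* is $\mathcal T=\bigcap_t\mathcal F_t$. We treat two cases together.

**Case B.** The alphabet is $\{0,1\}$ with addition modulo 2, and the loss is $\rho(z)=z$. Let $\hat X_t$ be the most likely value of $X_t$ given $\mathcal F_{t-1}$, with ties resolved to 0. Let $v_t=\Pr(X_t\ne\hat X_t\mid\mathcal F_{t-1})$. Put $Q_v=\mathrm{Bernoulli}(v)$ and $\phi=h$.

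**Case G.** The alphabet is $\mathbb R$ and $\rho(z)=z^2$. We assume that $X_t$ given $\mathcal F_{t-1}$ is $\mathcal N(\hat X_t,v_t)$, with $EX_0^2<\infty$ and $E\log v_0>-\infty$. Put $Q_v=\mathcal N(0,v)$ and $\phi(v)=\frac12\log(2\pi ev)$.

In both cases $Z_t=X_t-\hat X_t$ has conditional law $Q_{v_t}$. We call $v_t$ the *conditional risk*. The (differential) entropy rate is $H=E\phi(v_0)$. Define
$$R_\theta=E[\phi(v_0)-\phi(\theta)]_+,\qquad d_\theta=E\min(v_0,\theta).$$
Let $R_{\max}=H$ in Case B and $R_{\max}=\infty$ in Case G. Each $R\in(0,R_{\max})$ equals $R_\theta$ for a unique $\theta>0$, called the *level* of $R$. The level is continuous in $R$ and satisfies $\Pr(v_0>\theta)>0$.

To a level $\theta$ we associate the *slope* $\lambda=\log\frac{1-\theta}{\theta}$ in Case B and $\lambda=\frac1{2\theta}$ in Case G. Then $Q_\theta$ has density (or mass function) $\exp(\lambda\theta-\phi(\theta)-\lambda\rho(z))$. Put
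$$r_\lambda(v)=[\phi(v)-\phi(\theta)]_++\lambda\min(v,\theta),\qquad\text{so that}\quad Er_\lambda(v_0)=R_\theta+\lambda d_\theta. \tag{1}$$

For words of equal length, write $\rho(w,c)=\sum_t\rho(w_t-c_t)$. For a probability measure $\pi$ on words, called a *prior*, let
$$\Lambda_\pi(w)=-\log\int e^{-\lambda\rho(w,c)}\,\pi(dc)\ \ge0.$$
If $\hat W$ has law $\pi$, the Gibbs variational inequality, applied conditionally on $W$, gives the familiar bound (cf. [2])
$$I(W;\hat W)+\lambda E\rho(W,\hat W)\ge E\Lambda_\pi(W). \tag{2}$$
For a word split into two parts we have
$$\Lambda_\pi(w'w'')=\Lambda_{\pi'}(w')+\Lambda_{\pi''}(w''). \tag{3}$$
Here $\pi'$ is the first marginal of $\pi$, and $\pi''$ is the second marginal after $\pi$ has been tilted by $e^{-\lambda\rho(w',c')}$. Deleting coordinates, and marginalizing $\pi$ accordingly, can only decrease $\Lambda_\pi$.

## 3 Optimality of Induced Predictor Sets

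### A Induced Sets Defined

A predictor $F$ is a sequence of measurable functions $F_t(x^{t-1})$, where $x^{t-1}=(x_1,\dots,x_{t-1})$. Its innovations are $W_t=X_t-F_t(X^{t-1})$, and its loss is $L_F(X^n)=\frac1n\sum_{t\le n}\rho(W_t)$. For a set of predictors let $L(\mathcal G,X^n)=\min_{G\in\mathcal G}L_G(X^n)$. A code-book $\mathcal C$ induces the set $F+\mathcal C$ of predictors $F_t+c_t$, $c\in\mathcal C$. We compare
$$D(R)=\lim_{n\to\infty}\inf_{|\mathcal G|\le e^{nR}}EL(\mathcal G,X^n)\quad\text{and}\quad U(R)=\inf_F\limsup_{n\to\infty}\inf_{|\mathcal C|\le e^{nR}}EL(F+\mathcal C,X^n).$$
Our lower bounds hold for the smaller quantity
$$\underline U(R)=\liminf_{n\to\infty}\ \inf_F\ \inf_{I(W^n;\hat W^n)\le nR}\tfrac1nE\rho(W^n,\hat W^n)\ \le\ U(R),$$
in which $F$ may depend on $n$. The upper bound of [14, Theorem 1] lies between $\underline U$ and $U$, whether its distortion-rate functions are read operationally or informationally.

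The feed-forward function $D$ is given by reverse water-filling. This is the evaluation that [10, 12, 13] lead one to expect. We claim no novelty for it, and include a proof to cover the present generality.

**Proposition 1** *In Cases B and G, if $0<R<R_{\max}$ has level $\theta$, then $D(R)$ exists and equals $d_\theta$.*

### B Main Results

**Theorem 2** *In Cases B and G, let $0<R<R_{\max}$ have level $\theta$. If the event $\{v_0>\theta\}$ does not belong to $\mathcal T$, then $\underline U(R)>D(R)$.*

This yields a converse to the tightness condition of [14].

**Corollary 3** *In Cases B and G, suppose that $\mathcal T$ is trivial and $0<R<R_{\max}$. Then $U(R)=D(R)$ if and only if $U(R)$ equals the SLB $\phi^{-1}(H-R)$.*

*Proof:* Jensen's inequality gives $H-R=E\phi(\min(v_0,\theta))\le\phi(d_\theta)$. Hence $\phi^{-1}(H-R)\le D(R)\le U(R)$, which proves sufficiency. If $U(R)=D(R)$, Theorem 2 forces $v_0>\theta$ almost surely. Then $R=H-\phi(\theta)$ and $D(R)=\theta$. $\square$

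**Theorem 4** *In Cases B and G, $U(R)=D(R)$ for all $0<R<R_{\max}$ if and only if $v_0$ is $\mathcal T$-measurable.*

If $\mathcal T$ is trivial, the condition says that $v_0$ is constant, and then $(Z_t)$ is i.i.d. Among such sources, only those with i.i.d. Bayes innovations admit optimal induced sets at every rate.

### C Proof Ideas

Weight the members of a predictor set exponentially by their past losses. If the set is nearly optimal, then at most times the weighted distribution of its predictions is close to the optimal reproduction law for $Q_{v_t}$. That law is a point mass exactly when $v_t\le\theta$. So the predictors must agree when the next symbol is easy and disagree when it is hard.

In an induced set, agreement at time $t$ is a property of the code-words alone, since $F$ moves all predictions together. A fixed number of observations cannot turn a negligible weight into a substantial one, or the reverse. Whether the predictors will agree at time $t$ is therefore settled $k$ steps earlier, for every $k$. The same must then hold for the event $\{v_t>\theta\}$.

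Conversely, if the remote past determines the risks, their quantized values can be described at zero rate. One then uses a separate code-book for each description.

### D Discussion of Results

*Example 1. Two-State Markov Chain:* Let the two states be left with probabilities $p$ and $q$, where $0<p<q\le1/2$. For $p\le\theta<q$, the event $\{v_0>\theta\}$ specifies $X_{-1}$, so it is not in $\mathcal F_{-2}$. Induced sets are therefore strictly suboptimal for
$$0<R\le\frac{p}{p+q}\big(h(q)-h(p)\big).$$
For $p=q$ they are optimal at all rates [14, Example 2]. Some restriction on the rate is needed, because near $R=H$ the chain itself meets the SLB [5].

*Example 2. ARCH Process:* Let $X_t=(\alpha+\beta X_{t-1}^2)^{1/2}\zeta_t$, where the $\zeta_t$ are i.i.d. standard Gaussian, $\alpha>0$ and $0<\beta<1$. For $\theta>\alpha$ we have $0<\Pr(v_0>\theta\mid\mathcal F_{-2})<1$. Induced sets are strictly suboptimal for $0<R<\frac12E\log(v_0/\alpha)$. Their optimality for Gaussian processes thus depends on the conditional variance being constant.

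## 4 Worst Case: Binary Sources with a Given Risk Distribution

Let $\mu$ be a probability measure on $[0,1/2]$ with mean $\bar v$ and with $H=\int h\,d\mu>0$. By Proposition 1, all stationary ergodic binary sources with $v_0\sim\mu$ share the same function $D$. We ask how large $U$ can be among them.

### A Qualitative Approach

Two codes are always available. One describes the innovations losslessly at rate $H$. The other ignores their memory and treats them as Bernoulli$(\bar v)$.

To defeat all other codes, we let a random table, indexed by the past, decide where the easy and hard symbols of the next segment will be. A code of rate below $H$ has far fewer words than there are likely pasts, so it cannot be correlated with the table.

The difficulty is that $F$ is chosen after the table and can exploit it in two ways. First, $F$ can make earlier innovations depend on the table. We prevent this by letting the table depend also on a short buffer of fresh symbols, so that it has many more likely rows than $F$ has earlier choices. Second, once a row is known, $F$ can use early innovations of the segment to signal the later risks. A rearrangement inequality shows that this is of no help.

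### B The Exact Worst Case

For $0\le R\le H$, let $D_0(R)=h^{-1}(h(\bar v)-R)$, the distortion-rate function of the Bernoulli$(\bar v)$ source. Define
$$U^*(R)=\min\{(1-\alpha)D_0(R'):\ \alpha\in[0,1],\ R'\in[0,H],\ \alpha H+(1-\alpha)R'=R\}. \tag{4}$$
This is the lower convex envelope of $D_0$ and the point $(H,0)$. It is continuous, positive on $[0,H)$, and zero at $H$.

**Theorem 5** *Let $\mu$ be a probability measure on $[0,1/2]$ with $H>0$.*

Upper bound: *Every stationary ergodic binary source with $v_0\sim\mu$ has $U(R)\le U^*(R)$ for all $R\in[0,H]$.*

Lower bound: *For every $\delta>0$, some stationary ergodic binary source with $v_0\sim\mu$ has $\underline U(R)\ge U^*(R)-\delta$ for all $R\in[0,H]$.*

The guarantee offered by induced sets thus depends on $\mu$ only through $H$ and $\bar v$.

**Corollary 6** *If $\mu$ is not a point mass, then $U^*>D$ throughout $(0,H)$. Moreover, $U(R)/D(R)$ is unbounded over stationary ergodic binary sources and rates $0<R<H$.*

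*Proof:* Let $R$ have level $\theta$ and slope $\lambda$. Since $r_\lambda(v)=\min_{0\le d\le v}[h(v)-h(d)+\lambda d]$, (4) gives
$$R+\lambda U^*(R)\ge\min\{H,r_\lambda(\bar v)\}.$$
Both terms exceed $Er_\lambda(v_0)=R+\lambda D(R)$. The first does because $r_\lambda(v)<h(v)$ for $v>0$. The second does because $r_\lambda$ is concave, and strictly concave on $(\theta,1/2]$, which $\mu$ charges.

Next take $\mu=\frac35\delta_0+\frac25\delta_{1/2}$, so that $\bar v=\frac15$ and $H=\frac25\log2$. The tangent to $D_0$ at $R=0$ passes through $(H,0)$, so $U^*(R)=\frac15(1-R/H)$. At level $\theta$ this equals $h(\theta)/(5\log 2)$, while $D(R)=2\theta/5$. The ratio tends to infinity as $\theta\to0$, and Theorem 5 completes the proof. $\square$

In this example at $R=H/2$, the optimal loss is about $0.044$, while induced sets can be forced arbitrarily close to $0.1$.

## 5 Proofs for the Results on Optimality

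### A The Excess Loss of a Weighted Predictor Set

Fix a level $\theta$ with slope $\lambda$. Let $\Gamma_v$ be $\mathrm{Bernoulli}([v-\theta]_+/(1-2\theta))$ in Case B and $\mathcal N(0,[v-\theta]_+)$ in Case G. Then $\Gamma_v$ is a point mass exactly when $v\le\theta$, and $\Gamma_v*Q_\theta=Q_v$ for $v\ge\theta$. For $Z\sim Q_v$ and a probability measure $\nu$ on the alphabet, put
$$\Delta(v,\nu)=E\Big[-\log\int e^{-\lambda\rho(Z-y)}\nu(dy)\Big]-r_\lambda(v).$$

**Lemma 7** *We have $\Delta(v,\nu)\ge0$. For fixed $v$, if $\Delta(v,\nu_j)\to0$, then $\nu_j\to\Gamma_v$ weakly.*

*Proof:* For $v\ge\theta$, the form of the density of $Q_\theta$ gives $\Delta(v,\nu)=D(Q_v\|\nu*Q_\theta)$, the relative entropy. If this tends to zero, Pinsker's inequality gives $\nu_j*Q_\theta\to\Gamma_v*Q_\theta$. The characteristic function of $Q_\theta$ has no zeros, so $\nu_j\to\Gamma_v$.

For $v<\theta$, we have $r_\lambda(v)=\lambda E\rho(Z)$. Jensen's inequality gives
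$$\Delta(v,\nu)\ge-\log\int g\,d\nu,\qquad g(y)=Ee^{-\lambda(\rho(Z-y)-\rho(Z))}.$$
In Case B, $g(0)=1$ and $g(1)=(1-v)\frac{\theta}{1-\theta}+v\frac{1-\theta}{\theta}<1$. In Case G, $g(y)=\exp(-\lambda(1-v/\theta)y^2)$. Both claims follow. $\square$

Now let $\pi$ be a prior on a family of predictors $G^c$, which is either finite or of the form $G^c=F+c$. Define the $\mathcal F_t$-measurable probability measures
$$\pi_t(dc)\propto\exp\Big(-\lambda\sum_{s=1}^t\rho\big(X_s-G^c_s(X^{s-1})\big)\Big)\pi(dc).$$
Let $\nu_t$ be the law of $G^c_t(X^{t-1})-\hat X_t$ when $c\sim\pi_{t-1}$. The normalizing constants telescope, as in the usual analysis of exponential weighting [9]:
$$-\log\int e^{-\lambda nL_{G^c}(X^n)}\pi(dc)=\sum_{t=1}^n-\log\int e^{-\lambda\rho(Z_t-y)}\nu_t(dy).$$
Conditioning the $t$-th term on $\mathcal F_{t-1}$ and using (1), we obtain
$$E\Big[-\log\int e^{-\lambda nL_{G^c}(X^n)}\pi(dc)\Big]=n(R_\theta+\lambda d_\theta)+\sum_{t=1}^nE\Delta(v_t,\nu_t). \tag{5}$$
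When $G^c=F+c$, the left side is $E\Lambda_\pi(W^n)$.

### B Proof of Proposition 1

We need a routine random-coding estimate.

**Lemma 8** *For each $\varepsilon>0$ there is $\eta>0$ with the following property. Let $(\tilde X_t,\tilde v_t)$ be a time-invariant function of $\mathbf X$, with $\tilde X_t$ in the alphabet and $\tilde v_t\ge0$ (at most $1/2$ in Case B). Suppose that $E\rho(\tilde X_0-\hat X_0)+E|\tilde v_0-v_0|<\eta$. Given $\mathbf X$, let $Y_t\sim\Gamma_{\tilde v_t}$ be independent. Then, with probability tending to one,*
$$\Pr\Big(\sum_{t=1}^n\rho(X_t-\tilde X_t-Y_t)\le n(d_\theta+\varepsilon)\ \Big|\ \mathbf X\Big)\ge e^{-n(R_\theta+\varepsilon)}.$$

*Proof:* Let $\Gamma_{v,z}$ be $\Gamma_v$ tilted by $e^{-\lambda\rho(z-y)}$. Put $i(v,z)=D(\Gamma_{v,z}\|\Gamma_v)$ and $\ell(v,z)=\int\rho(z-y)\Gamma_{v,z}(dy)$. Both functions are continuous and nonnegative, and they are bounded in Case B. In Case G, with $a=[v-\theta]_+$,
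$$\Gamma_{v,z}=\mathcal N\Big(\frac{az}{a+\theta},\frac{a\theta}{a+\theta}\Big),\qquad i\le\frac{v+z^2}{2\theta},\qquad \ell\le z^2+\theta.$$
For $v>\theta$, $\Gamma_{v,z}$ is the posterior law of an input $Y\sim\Gamma_v$ observed in additive $Q_\theta$ noise. Hence $Ei(v_0,Z_0)=R_\theta$ and $E\ell(v_0,Z_0)=d_\theta$. By uniform integrability, for small $\eta$ these expectations change by less than $\varepsilon/2$ when $(v_0,Z_0)$ is replaced by $(\tilde v_0,X_0-\tilde X_0)$.

Draw the $Y_t$ from the tilted laws instead. The joint process is ergodic. So, with probability tending to one, the loss is at most $n(d_\theta+\varepsilon)$ and the log-likelihood ratio of tilted to untilted laws is at most $n(R_\theta+\varepsilon/2)$. With probability tending to one, this event has tilted conditional probability at least $1/2$ given $\mathbf X$. Its untilted conditional probability is then at least $\frac12e^{-n(R_\theta+\varepsilon/2)}$. $\square$

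*Proof of the lower bound:* For the uniform prior on $\mathcal G$, the left side of (5) is at most $\log|\mathcal G|+\lambda nEL(\mathcal G,X^n)$. If $|\mathcal G|\le e^{nR_\theta}$, Lemma 7 gives $EL(\mathcal G,X^n)\ge d_\theta$.

*Proof of the upper bound:* Take $0<R'<R$ with level $\theta'$, and $\varepsilon<(R-R')/3$. Apply Lemma 8 at level $\theta'$, with $(\tilde X_t,\tilde v_t)$ a function of $X_{t-k},\dots,X_{t-1}$ for large $k$. Generate $Y_t$ from $\tilde v_t$ and an independent uniform variable. Each realization of the uniform variables then defines a predictor $\tilde X_t+Y_t$.

Among $\lfloor e^{n(R'+2\varepsilon)}\rfloor$ independent such predictors, one has loss at most $d_{\theta'}+\varepsilon$, with probability tending to one. Add the predictor $\tilde X_t$, whose normalized losses are uniformly integrable. For some realization, the expected minimal loss is then at most $d_{\theta'}+\varepsilon+o(1)$. Predicting 0 at times $t\le k$ removes the dependence on times before 1, at a cost of $O(k/n)$. Let $\varepsilon\to0$ and $R'\to R$. $\square$

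### C Proof of Theorem 2

Suppose that $\underline U(R)\le d_\theta$, and fix $k\ge1$. We shall show that $\{v_0>\theta\}\in\mathcal F_{-k-1}$.

By (2) and (5), there are lengths $n_j\to\infty$, predictors $F^j$ and priors $\pi^j$ such that
$$\frac1{n_j}\sum_{t=1}^{n_j}E\Delta(v_t,\nu^j_t)\to0.$$
The terms are nonnegative. We can therefore choose, for each $j$, a window of $k+1$ consecutive times such that the sum of the terms in the window tends to zero. By stationarity, relabel time so that this window is $\{-k,\dots,0\}$ for every $j$.

Let $\mathbf X'$ be a copy of $\mathbf X$ that agrees with it up to time $-k-1$ and is conditionally independent of it given $\mathcal F_{-k-1}$. Primes denote quantities computed from $\mathbf X'$. In particular, $\pi^j_{-k-1}=\pi'^j_{-k-1}$. Along a subsequence, all the $\Delta$ terms of the window tend to zero almost surely, for both copies. By Lemma 7, almost surely
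$$\nu^j_t\to\Gamma_{v_t}\quad\text{and}\quad\nu'^j_t\to\Gamma_{v'_t},\qquad -k\le t\le0. \tag{6}$$

Fix an outcome satisfying (6). We claim that for $-k\le t\le-1$ and any measurable sets $A_j$ of code-words,
$$\pi^j_t(A_j)\to0\iff\pi^j_{t-1}(A_j)\to0. \tag{7}$$
The density of $\pi^j_t$ with respect to $\pi^j_{t-1}$ is $e^{-\lambda\rho(Z_t-y)}/S_j$. Here $y=F^j_t+c_t-\hat X_t$ has law $\nu^j_t$ under $\pi^j_{t-1}$, and $S_j\le1$ is the normalizer. By (6), $S_j$ has a positive limit. The densities are thus uniformly bounded, which gives the implication from right to left.

The sequence $(\nu^j_t)_j$ is also tight. So for each $\eta>0$ there is $a>0$ such that the density is at least $a$ outside a set of $\pi^j_{t-1}$-measure at most $\eta$. Hence $\pi^j_{t-1}(A_j)\le\eta+\pi^j_t(A_j)/a$, which gives the other implication.

Apply (7) repeatedly to both copies, starting from their common measure at time $-k-1$. This shows that
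$$\pi^j_{-1}(A_j)\to0\iff\pi'^j_{-1}(A_j)\to0. \tag{8}$$

Suppose now that $v_0\le\theta<v'_0$ at this outcome. Since $\nu^j_0$ tends to a point mass, there are sets $J_j$ of diameter tending to zero with $\pi^j_{-1}(c_0\notin J_j)\to0$. By (8), $\pi'^j_{-1}(c_0\notin J_j)\to0$ as well. But $\nu'^j_0$ is a translate of the law of $c_0$ under $\pi'^j_{-1}$. Its limit $\Gamma_{v'_0}$ must then be a point mass, contradicting $v'_0>\theta$.

Thus, with $a_k=\Pr(v_0>\theta\mid\mathcal F_{-k-1})$,
$$E[a_k(1-a_k)]=\Pr(v_0\le\theta<v'_0)=0.$$
So $\{v_0>\theta\}\in\mathcal F_{-k-1}$. As $k$ is arbitrary, the event lies in $\mathcal T$. $\square$

### D Proof of Theorem 4

*Necessity:* By Theorem 2, $\{v_0>\theta\}\in\mathcal T$ for every $\theta>0$ for which this event has positive probability. Hence $v_0$ is $\mathcal T$-measurable.

*Sufficiency:* Take $R'$, $\theta'$, $\varepsilon$ and $\tilde X_t$ as in subsection B, but let $\tilde v_t$ be a sufficiently fine finite quantization of $v_t$. By hypothesis, $\tilde v^n$ is $\mathcal F_0$-measurable. The chain rule therefore gives
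$$
\begin{aligned}
H(\tilde v^n)&\le I(X^n;\mathcal F_0)+H(\tilde v^n\mid X^n)\\
&\le\sum_{t=1}^n\big[I(X_t;\mathcal F_{t-1})-I(X_t;X^{t-1})\big]+\sum_{t=1}^nH(\tilde v_t\mid X^{t-1}).
\end{aligned}
$$
The information $I(X_0;\mathcal F_{-1})$ is finite, being at most $\log2$ in Case B and at most $\phi(\operatorname{Var}X_0)-H$ in Case G. It is the increasing limit of $I(X_t;X^{t-1})$. Also, $H(\tilde v_t\mid X^{t-1})\to H(\tilde v_0\mid\mathcal F_{-1})=0$. So $H(\tilde v^n)=o(n)$.

By Markov's inequality applied to its self-information, $\tilde v^n$ lies in a set of at most $e^{n\varepsilon}$ sequences with probability tending to one. For each of these sequences, draw $\lfloor e^{n(R'+2\varepsilon)}\rfloor$ code-words from $\prod_t\Gamma_{\tilde v_t}$, at level $\theta'$. Let $\mathcal C$ consist of all these words and the zero word. Then $|\mathcal C|\le e^{nR}$ for large $n$.

Take $F_t=\tilde X_t$ for $t>k$, and set $F_t=c_t=0$ for $t\le k$. Lemma 8 and uniform integrability give $U(R)\le d_{\theta'}+\varepsilon$, as in subsection B. Let $\varepsilon\to0$ and $R'\to R$. $\square$

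## 6 Proof of the Main Result in the Worst-Case Setting

For $s\in[0,1/2]^b$, let $B_s=\prod_i\mathrm{Bernoulli}(s_i)$. Let $\bar s$ and $H_s$ be the averages of the $s_i$ and of the $h(s_i)$, and put $\kappa_\lambda(s)=\min\{H_s,r_\lambda(\bar s)\}$. The lower bound rests on the following finite construction.

**Lemma 9** *Fix a finite set $\mathcal L$ of positive slopes, numbers $\varepsilon,H_0>0$, and an integer $K\ge4/\varepsilon$. For all large $b$, and every $s\in[0,1/2]^b$ with $H_s\ge H_0$, there is a law $P_s$ on $\{0,1\}^N$, where $N=K(K+1)b$, with these properties.*

*(i) Along every path, the probabilities $P_s(X_t=1\mid X^{t-1})$, $1\le t\le N$, are a rearrangement of $K(K+1)$ copies of $s$.*

*(ii) For every $\lambda\in\mathcal L$, predictor $F$ and prior $\pi$,*
$$E\Lambda_\pi(W^N)\ge N(\kappa_\lambda(s)-2\varepsilon).$$

*The law $P_s$ can be chosen measurably in $s$.*

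*Proof of the upper bound in Theorem 5:* Let $(\alpha,R')$ attain (4). Let $F$ be a finite-window Bayes predictor whose error probability is close to $\bar v$. The first $\lfloor\alpha n\rfloor$ innovations are a function of the first $\lfloor\alpha n\rfloor$ source symbols. By the asymptotic equipartition property, they can be reproduced exactly with high probability at any rate above $H$.

By the ergodic theorem, the remaining innovations have a frequency of ones close to $\bar v$, with high probability. By the type covering lemma [3], such words are covered with distortion $D_0(R')$ at a rate close to $R'$. The product code-book shows that $U(R+\eta)\le U^*(R)$ for every $\eta>0$. Continuity of $U^*$ gives the claim for $R>0$. For $R=0$, use the zero code-word alone. $\square$

*Proof of the lower bound in Theorem 5:* Write $\kappa_\lambda=\min\{H,r_\lambda(\bar v)\}$. At any $R\in(0,H)$, the function $U^*$ has a supporting line of negative slope $-1/\lambda$. Thus $R+\lambda U^*(R)\le R'+\lambda U^*(R')$ for all $R'\in[0,H]$. Taking $R'=H$, and also $R'=[h(\bar v)-h(\theta)]_+$ if $r_\lambda(\bar v)<H$, where $\theta=1/(1+e^\lambda)$, we get
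$$R+\lambda U^*(R)\le\kappa_\lambda. \tag{9}$$
Choose finitely many rates in $(0,H)$ that cut $[0,H]$ into intervals on which $U^*$ varies by at most $\delta/2$. Let $\mathcal L$ consist of the corresponding values of $\lambda$. Choose $\varepsilon$ so that $3\varepsilon/\lambda\le\delta/2$ on $\mathcal L$.

Let $q$ be the quantile function of $\mu$. For $\xi\in[0,1)$ put $s_i(\xi)=q((i-\xi)/b)$, $1\le i\le b$. By monotonicity, $\bar s(\xi)$ and $H_{s(\xi)}$ are within $1/b$ of $\bar v$ and $H$. Take $b$ so large that Lemma 9 applies to every $s(\xi)$ with $H_0=H/2$, and that $\kappa_\lambda(s(\xi))\ge\kappa_\lambda-\varepsilon$ for all $\xi$ and all $\lambda\in\mathcal L$.

Let $\xi_i=\xi_0+i\sqrt2\bmod1$ for $i\in\mathbb Z$, with $\xi_0$ uniform. Given $\xi_0$, draw independent blocks with laws $P_{s(\xi_i)}$. Concatenate them, and shift by an independent uniform offset in $\{0,\dots,N-1\}$ to obtain $\mathbf X$. The block sequence is a factor of the product of an ergodic rotation and an i.i.d. process. Hence $\mathbf X$ is stationary and ergodic.

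We next check that $v_0\sim\mu$. Let $V_t$ record the position of $t$ in its block and whether that block has $\xi_i<1/2$. The process $\mathbf V$ has entropy rate zero, and it determines $\xi_0$ and the offset. Pinsker's formula for finite-valued jointly stationary processes (see [4]) states that their entropy rates satisfy
$$\bar H(\mathbf X,\mathbf V)=\bar H(\mathbf V)+H(X_0\mid\mathcal F_{-1},\mathbf V).$$
Here it gives $H(X_0\mid\mathcal F_{-1},\mathbf V)=H(X_0\mid\mathcal F_{-1})$. So conditioning on $\mathbf V$ does not alter the law of $X_0$ given its past, and $v_0$ is the conditional probability used in the construction. By (i), it is distributed as $q((i-\xi)/b)$ with $i$ and $\xi$ independent and uniform. This law is $\mu$.

Finally, fix $n$, $F$, $\pi$ and $\lambda\in\mathcal L$. Condition on $\mathbf V$, and split $\Lambda_\pi(W^n)$ at the block boundaries using (3). Given the preceding symbols, the term of a complete block involves a fixed prior and a fixed predictor. By (ii), its expectation is at least $N(\kappa_\lambda-3\varepsilon)$. There are at least $n/N-2$ complete blocks, and all terms are nonnegative. By (2),
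$$R+\lambda\underline U(R)\ge\kappa_\lambda-3\varepsilon\qquad\text{for all }R\ge0.$$
Together with (9), this gives $\underline U\ge U^*-\delta/2$ at the chosen rates. Since $\underline U$ is nonincreasing, $\underline U\ge U^*-\delta$ up to the largest chosen rate. Beyond that rate $U^*\le\delta/2$, so the bound holds there too. $\square$

### A Proof of Lemma 9

We first bound the number of words that one prior can serve well.

**Lemma 10** *Let $0<v\le1/2$, let $\lambda,\eta>0$, and let $\nu$ be a prior on $\{0,1\}^m$. Then $A=\{w:\Lambda_\nu(w)<m(r_\lambda(v)-\eta)\}$ has at most $e^{m(h(v)-\eta)}$ elements.*

*Proof:* If $\theta\le v$, then $r_\lambda(v)=h(v)+\log(1-\theta)$, and the claim follows from $\sum_we^{-\Lambda_\nu(w)}=(1-\theta)^{-m}$. If $\theta>v$, put $\lambda'=\log\frac{1-v}{v}>\lambda$. Then $r_\lambda(v)=\lambda v$ and $r_{\lambda'}(v)=\lambda'v$. For $w\in A$, Jensen's inequality gives
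$$\int e^{-\lambda'\rho(w,c)}\nu(dc)\ge\Big(\int e^{-\lambda\rho(w,c)}\nu(dc)\Big)^{\lambda'/\lambda}>e^{-m(\lambda'v-\eta)}.$$
Now apply the first case with slope $\lambda'$. $\square$

*The construction.* Put $m=Kb$. A block consists of $K$ stages. Stage $j$ begins with a *buffer* $y\sim B_s$, independent of the string $u$ formed by all earlier stages. It continues with a *main segment* of length $m$ and conditional law $B_{T_j(u,y)}$. Each entry $T_j(u,y)$ of the table $T_j$ is a permutation of $K$ copies of $s$. Property (i) holds for every choice of tables.

Discard the slopes with $\kappa_\lambda(s)\le\varepsilon$, for which (ii) is trivial. Let $W^{(j)}$ list the innovations in the first $j$ main segments. Put
$$\tau_j=(j-1)m(\kappa_\lambda(s)-\varepsilon),\qquad\beta_j=\max_{\lambda\in\mathcal L}\ \sup_{F,\pi}\ \Pr\big(\Lambda_\pi(W^{(j)})<\tau_j\big),$$
where $\pi$ ranges over priors on $\{0,1\}^{jm}$. For any $T_1$ we have $\beta_1=0$. Given $T_1,\dots,T_{j-1}$, we shall choose $T_j$ so that $\beta_j\le\beta_{j-1}+o(1)$. All asymptotics are as $b\to\infty$, uniformly in $s$.

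*Step 1: Typical rows.* Let $\ell=(j-1)(m+b)$ be the length of $u$, and let $\gamma=bH_s/8$. Define
$$\mathcal U=\{u:|\log P(u)+\ell H_s|\le\gamma\},\qquad\mathcal Y=\{y:|\log P(y)+bH_s|\le\gamma\}.$$
Along every path $u$, the conditional entropies add up to exactly $\ell H_s$. Hence $\log P(u)+\ell H_s$ is a sum of $\ell$ martingale differences, each of variance at most 1. The same reasoning applies to $y$. By Chebyshev's inequality, $(u,y)\notin\mathcal U\times\mathcal Y$ with probability at most $N/\gamma^2=o(1)$. Moreover,
$$|\mathcal U|\le e^{\ell H_s+\gamma},\qquad P(u)P(y)\le e^{-\ell H_s-6\gamma}\ \text{ on }\ \mathcal U\times\mathcal Y. \tag{10}$$

*Step 2: Descriptions.* Let $M=\lceil me^{\ell H_s}\rceil$. A *description* consists of a slope $\lambda\in\mathcal L$, a list of $M$ words in $\{0,1\}^{jm}$, and a map $\omega:\mathcal U\to\{0,1\}^{(j-1)m}$. For large $b$, the number of descriptions is at most
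$$|\mathcal L|\,2^{N(M+|\mathcal U|)}\le\exp\big(e^{\ell H_s+2\gamma}\big). \tag{11}$$
Given a description, let $\hat\pi$ be the empirical measure of its list. For $u\in\mathcal U$, let $\nu_u$ be the prior on the last $m$ coordinates obtained from $\hat\pi$ in (3) with $w'=\omega(u)$. Put
$$A_u=\{w\in\{0,1\}^m:\Lambda_{\nu_u}(w)<m(r_\lambda(\bar s)-\varepsilon/2)\}.$$
Let $A_u^*$ be the rearranged set given by Lemma 11 of the Appendix. By Lemma 10, $|A_u^*|\le e^{m(h(\bar s)-\varepsilon/2)}$. These sets are determined by the description, without reference to $T_j$.

*Step 3: Choice of the table.* Choose the entries of $T_j$ as independent uniformly random permutations. The average of $B_{T_j(u,y)}$ over this choice is an exchangeable law. Under it, the number of ones has mean $m\bar s$ and variance at most $m/4$. A word with $k$ ones, where $|k-m\bar s|\le m^{2/3}$, has probability at most
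$$\binom mk^{-1}\le(m+1)e^{-m(h(\bar s)-h(m^{-1/3}))}.$$
Hence, for a fixed description,
$$E\,B_{T_j(u,y)}(A_u^*)\le\eta_m:=\tfrac14m^{-1/3}+(m+1)e^{-m(\varepsilon/2-h(m^{-1/3}))}=o(1).$$
Consider the inequality
$$\sum_{u\in\mathcal U,\,y\in\mathcal Y}P(u)P(y)\,B_{T_j(u,y)}(A_u^*)\le\eta_m+\frac1m. \tag{12}$$
Its left side is a weighted sum of independent variables in $[0,1]$, with total weight at most 1. By Hoeffding's inequality and (10), it fails with probability at most $\exp(-2m^{-2}e^{\ell H_s+6\gamma})$. Since $\gamma\ge bH_0/8$, a union bound using (11) shows that, for large $b$, some table satisfies (12) for all descriptions. Fix such a table.

*Step 4: Arbitrary predictors and priors.* Fix $\lambda$, $F$ and $\pi$. We replace $\pi$ by the empirical measure $\hat\pi$ of $M$ independent samples from it, as in the approximation of output statistics [6].

If $\Lambda_\pi(w)<\tau_j$, then $S=e^{-\Lambda_\pi(w)}$ satisfies $MS\ge m$, because $\tau_j\le\ell H_s$. The variable $e^{-\Lambda_{\hat\pi}(w)}$ has mean $S$ and variance at most $S/M$. It is therefore below $S/2$ with probability at most $4/m$. Averaging over $w$, we find a list for which
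$$\Pr\big(\Lambda_\pi(W^{(j)})<\tau_j\big)\le\Pr\big(\Lambda_{\hat\pi}(W^{(j)})<\tau_j+\log2\big)+\frac4m. \tag{13}$$

Complete this list to a description by letting $\omega(u)$ be the value of $W^{(j-1)}$ that $F$ produces on $u$. Let $W''$ be the innovations of the $j$-th main segment. For $u\in\mathcal U$, (3) gives
$$\Lambda_{\hat\pi}(W^{(j)})=\Lambda_{\hat\pi'}(W^{(j-1)})+\Lambda_{\nu_u}(W'').$$
The first term is below $\tau_{j-1}$ with probability at most $\beta_{j-1}$. Otherwise, the event on the right of (13) forces
$$\Lambda_{\nu_u}(W'')<m(\kappa_\lambda(s)-\varepsilon)+\log2,$$
and so $W''\in A_u$ for large $b$.

Given $(u,y)$, the word $W''$ is the innovation sequence of some predictor on a source with law $B_{T_j(u,y)}$. By Lemma 11,
$$\Pr(W''\in A_u\mid u,y)\le B_{T_j(u,y)}(A_u^*).$$
Combining this with Step 1, (12) and (13), we get
$$\beta_j\le\beta_{j-1}+\frac N{\gamma^2}+\eta_m+\frac5m=\beta_{j-1}+o(1).$$

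*Conclusion.* Since $K$ is fixed, $\beta_K\le\varepsilon/2$ for large $b$. Deleting the buffer coordinates only decreases $\Lambda_\pi$. Using $\kappa_\lambda(s)<1$ and $K\ge4/\varepsilon$, we obtain
$$E\Lambda_\pi(W^N)\ge(1-\beta_K)\tau_K=(1-\beta_K)\frac{K-1}{K+1}\,N(\kappa_\lambda(s)-\varepsilon)\ge N(\kappa_\lambda(s)-2\varepsilon).$$
This is (ii). For fixed $b$ there are finitely many choices of the permutations, and for each choice (ii) is a closed condition on $s$. Taking the first valid choice makes $P_s$ measurable in $s$. $\square$

## 7 Future Directions

The sources built for Theorem 5 are neither explicit nor mixing. It would be interesting to know how closely Markov sources of a given order can approach $U^*$. Even for the chain of Example 1, we have not determined $U(R)$ or the exact range of rates on which it equals $D(R)$.

For larger finite alphabets, Corollary 3 cannot hold as stated, because i.i.d. innovations give optimality without meeting the SLB [15]. The proof of Theorem 2 suggests that the support of the optimal reproduction law, taken up to translation, should replace the event $\{v_0>\theta\}$. An analogue of Theorem 5 would also require a substitute for the lemma below.

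## Appendix

### A Rearrangement Lemma

The set operation used here is the union-intersection recursion familiar from proofs of the Sauer–Shelah lemma and from order shattering [1]. What we need is that one rearranged set dominates all predictors and all product laws at once.

**Lemma 11** *For every $A\subseteq\{0,1\}^m$ there is $A^*\subseteq\{0,1\}^m$ with $|A^*|=|A|$ and the following property. For every $\sigma\in[0,1/2]^m$ and every predictor, the innovations of $X^m\sim B_\sigma$ satisfy $\Pr(W^m\in A)\le B_\sigma(A^*)$.*

*Proof:* For $m=0$ take $A^*=A$. For $m\ge1$, let $A_i=\{w:iw\in A\}$ and define recursively
$$A^*=\big(\{0\}\times(A_0^*\cup A_1^*)\big)\cup\big(\{1\}\times(A_0^*\cap A_1^*)\big).$$
Then $|A^*|=|A_0^*|+|A_1^*|=|A|$.

Let $f$ be the first prediction, and write $B'=B_{(\sigma_2,\dots,\sigma_m)}$. Conditioning on $X_1$ and applying the induction hypothesis gives
$$\Pr(W^m\in A)\le(1-\sigma_1)B'(A_f^*)+\sigma_1B'(A_{1-f}^*).$$
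The two $B'$-probabilities add up to $B'(A_0^*\cup A_1^*)+B'(A_0^*\cap A_1^*)$, and the first is at most $B'(A_0^*\cup A_1^*)$. Since $1-\sigma_1\ge\sigma_1$, the right side is at most
$$(1-\sigma_1)B'(A_0^*\cup A_1^*)+\sigma_1B'(A_0^*\cap A_1^*)=B_\sigma(A^*).\qquad\square$$

## References

[1] R. P. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs and Combinatorics*, 18:59–73, 2002.

[2] T. Berger. *Rate Distortion Theory.* Prentice-Hall, 1971.

[3] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems.* Academic Press, 1981.

[4] T. Downarowicz. *Entropy in Dynamical Systems.* Cambridge University Press, 2011.

[5] R. M. Gray. Rate distortion functions for finite-state finite-alphabet Markov sources. *IEEE Trans. Inform. Theory*, 17(2):127–134, 1971.

[6] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inform. Theory*, 39:752–772, 1993.

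[7] K. T. Kim and T. Berger. Sending a lossy version of the innovations process is suboptimal in QG rate-distortion. *Proc. IEEE Int. Symp. Inform. Theory*, 2005.

[8] E. Martinian and G. W. Wornell. Source coding with fixed lag side information. *Proc. 42nd Allerton Conf.*, 2004. arXiv:cs/0410008.

[9] N. Merhav and M. Feder. Universal prediction. *IEEE Trans. Inform. Theory*, 44(6):2124–2147, 1998.

[10] I. Naiss and H. Permuter. Computable bounds for rate distortion with feed-forward for stationary and ergodic sources. arXiv:1106.0895, 2011.

[11] S. S. Pradhan. On the role of feedforward in Gaussian sources: Point-to-point source coding and multiple description source coding. *IEEE Trans. Inform. Theory*, 53(1):331–349, 2007.

[12] R. Venkataramanan and S. S. Pradhan. Source coding with feed-forward: Rate-distortion theorems and error exponents for a general source. *IEEE Trans. Inform. Theory*, 53(6):2154–2179, 2007.

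[13] R. Venkataramanan and S. S. Pradhan. On evaluating the rate-distortion function of sources with feed-forward and the capacity of channels with feedback. arXiv:cs/0702009, 2007.

[14] T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory and to channel capacity theory. CCIT Report 372, Technion, February 2002.

[15] T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. *IEEE Trans. Inform. Theory*, 49(12):3185–3194, 2003.
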